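# Symmetric universal neural networks of nearly minimum size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goles and Matamala simulated any neural network with $n$ neurons, updated in parallel, by a symmetric network with one refractory state and $3n+3$ neurons. We show that, for large $n$ and a coding independent of the network, $1.262n$ neurons suffice and $1.259n$ do not. When the simulated network is updated sequentially we find the exact constant: $(2^{1/3}+o(1))n$ neurons are necessary and sufficient, both for symmetric refractory networks and for symmetric two-state networks updated sequentially. In these simulations the time spent on one transition depends on the configuration and may be exponential. If that time must be the same for all configurations, the parallel update can be simulated with $1.34n$ refractory neurons in exponential time, or with $3n/2+O(\log n)$ in polynomial time.

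## 1. Introduction

A neural network $\mathscr A=(W,b,\mathscr Y,n)$ is given by a real $n\times n$ matrix $W$, a vector $b\in\mathbb R^n$ and an ordered partition $\mathscr Y$ of $\{1,\dots,n\}$. Neuron $i$ computes the threshold function
$$f_i(x)=\mathbb 1\Big(\sum_j w_{ij}x_j-b_i\Big),\qquad x\in\{0,1\}^n,$$
where $\mathbb 1(t)$ is $1$ for $t\ge0$ and $0$ otherwise. The global map $F$ updates the blocks of $\mathscr Y$ in order, the neurons of one block changing simultaneously. We write $\pi$ for the parallel update (one block) and $\mu$ for the sequential update (singletons).

A refractory network has states $\{-1,0,1\}$ and is updated in parallel. A firing neuron (state $1$) becomes refractory (state $-1$), and a refractory neuron comes to rest (state $0$). In configuration $z$, a neuron $i$ at rest takes the state $\mathbb 1(\sum_j w_{ij}\bar z_j-b_i)$, where $\bar z_j$ is $1$ if $j$ fires and $0$ otherwise.

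We keep the notation of [10]:

- $N(\mathscr Y,n)$ is the class of two-state networks with $n$ neurons and partition $\mathscr Y$;
- $NS(\mathscr Y,n)$ is its subclass with symmetric $W$, the diagonal being unrestricted;
- $RNS(n)$ is the class of symmetric refractory networks with $n$ neurons.

A *code* is an injective map $\eta$ from $\{0,1\}^n$ to the configurations of a network $\mathscr B$, whose global map we call $G$. We say that $\mathscr B$ *simulates* $\mathscr A$ if, for every $x$, the first of $G(\eta(x)),G^2(\eta(x)),\dots$ to lie in the image of $\eta$ is $\eta(F(x))$. The number of steps taken is the *delay* at $x$. The delay is *uniform* if it has the same value $q$ for all $x$, and then
$$\eta(F^t(x))=G^{qt}(\eta(x))\qquad\text{for all }x\text{ and }t.$$
A class simulates another class if each network of the latter is simulated by one of the former, always with the same code. In our codes, $n$ neurons hold $x$ and the others hold constants or copies of bits of $x$. Logarithms are in base 2.

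Goles and Matamala [10] proved that $RNS(3n+3)$ simulates $N(\pi,n)$ with delay 3, and that symmetric two-state networks with $3n$ neurons simulate $N(\mathscr Y,n)$ with delay 1. Related work treats convergent computations on parallel Hopfield networks [14, 16], restricted symmetric rules under block-sequential updates [11, 15], and the cost of changing the update mode when local rules are arbitrary [7]. We know of no later reduction of the constant 3 in the two results of [10], and of no lower bound for them.

We prove that the constant cannot be smaller than $2^{1/3}=1.2599\ldots$, and we obtain the following upper bounds for large $n$.

| Simulated class | Simulator | Neurons | Delay | Result |
|---|---|---|---|---|
| $N(\pi,n)$ | refractory | $3n/2+O(\log n)$ | uniform, polynomial | Theorem 2 |
| $N(\pi,n)$ | refractory | $1.34n$ | uniform, $2^{O(n)}$ | Theorem 2 |
| any $N(\mathscr Y,n)$ | refractory | $(2/\log3+o(1))n$ | variable, $2^{O(n)}$ | Theorem 1 |
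| $N(\mu,n)$ | sequential | $2n$ | 1 | Proposition 3 |
| $N(\mu,n)$ | sequential or refractory | $(2^{1/3}+o(1))n$ | variable, $2^{O(n)}$ | Theorem 1 |

Here $2/\log 3=1.2618\ldots$. The rows with uniform delay are simulations in the exact sense of [10]. Variable delay is a weaker requirement, and the lower bound covers it as well.

Since $2^{1/3}<\sqrt2$, our smallest simulators have fewer independent weights than the networks they simulate. They do not contain a copy of $W$. Their weights serve as a memory for a description of $F$ of nearly minimum length, which a control of $o(n)$ neurons decodes.

We begin with the lower bound. It is a counting argument of the kind used for the capacity of networks [2].

**Proposition 1.** *If $N(\mathscr Y,n)$ is simulated by $RNS(m)$, or by the symmetric two-state networks with $m$ neurons and arbitrary partitions, then $m\ge(2^{1/3}-o(1))n$, uniformly in $\mathscr Y$.*

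**Proof.** For a fixed code, $G$ determines $F$. In turn $G$ is determined by its partition and by the truth values of $m2^m$ inequalities, one for each neuron and firing pattern. These are linear and homogeneous in the $D=m(m+3)/2$ weights and thresholds. By Sauer's lemma they have at most $(m2^m+1)^D$ patterns of truth values. So there are at most $2^{m^3/2+O(m^2\log m)}$ maps $G$.

To count maps $F$, let $k=\lceil\log n\rceil$ selector neurons keep their states, and give each other neuron $i$ its own $k$-bit name. Let $\delta_i$ be the Hamming distance from the selectors to this name; it is an affine function of $x$. Choose any affine function $\ell_i$ of the $n-k-1$ neurons other than $i$ and the selectors, and put
$$f_i=\mathbb 1\big(\ell_i-M\delta_i+(k+1)Mx_i\big),\qquad M>\max|\ell_i|.$$
If the selectors spell the name of $i$ and $x_i=0$, no other neuron changes. Hence $F_i(x)=\mathbb 1(\ell_i(x))$, whatever $\mathscr Y$ is, and $F$ determines all the functions $\mathbb 1(\ell_i)$.

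By Zuev's theorem [18] there are $2^{(1+o(1))r^2}$ threshold functions of $r$ variables. This gives $2^{(1-o(1))n^3}$ maps $F$, so $m^3/2\ge(1-o(1))n^3$. □

## 2. Symmetric networks with a small control

The constructions rest on four published results. For a binary vector $y$ we write $\hat y=(y,1)$, and $\sigma_{\min}$ denotes the least singular value.

**Proposition 2.**

(i) *Every threshold function of $n$ variables can be written $\mathbb 1(w\cdot\hat x)$, with $w$ an integer vector whose entries have $O(n\log n)$ bits and $w\cdot\hat x\ne0$ for all $x$* [13].

(ii) *Iterated sums and products of integers or integer matrices, integer division, determinants and matrix inversion are in uniform NC. Hence any bit of the result of a fixed composition of these operations is computable in polylogarithmic space, the input bits being read when needed* [5, 9].

(iii) *For every $\varepsilon>0$ there is $C$ such that, for large $d$, a uniformly random $d\times d$ sign matrix satisfies $\Pr(\sigma_{\min}\le t/\sqrt d)\le(1/2+\varepsilon)^d+Ct$ for all $t>0$* [17].

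(iv) *If $Z$ is a sum of $t$-wise independent indicators, with $t\ge4$ even, then $\Pr(|Z-\mathbb EZ|\ge A)\le8\big((t\,\mathbb EZ+t^2)/A^2\big)^{t/2}$ for all $A>0$* [4].

The next two propositions show that the symmetric part of a network needs no additional neurons. The copy cancelled by a negative loop, and the three layers with a clock, are adapted from [10].

**Proposition 3.** *Let $\mathscr A\in N(\mathscr Y,n)$ satisfy $w_{ij}=w_{ji}$ for all $i,j$ in a set $S$. Then $\mathscr A$ is simulated with delay 1 by a symmetric two-state network with $2n-|S|$ neurons, which is sequential if $\mathscr A$ is.*

**Proof.** Give each $i\notin S$ a copy $i'$ with threshold $M/2$. Keep the old thresholds and the weights inside $S$. The other nonzero symmetric weights are, for $i\notin S$,
$$u_{ii'}=M,\qquad u_{ii}=w_{ii}-M,\qquad u_{ij'}=w_{ij}\quad(j\notin S,\ j\ne i),$$
$$u_{ij}=w_{ij},\qquad u_{i'j}=w_{ji}-w_{ij}\quad(j\in S).$$
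After each block of $\mathscr Y$, update the copies of its members. For large $M$ each copy takes the state of its original. When all copies agree with their originals, every original neuron receives the same input as in $\mathscr A$. □

A *hybrid network* consists of $k$ two-state *control neurons* and $m$ refractory *cells*, updated in parallel. The weights between cells are symmetric. Each control neuron either receives nothing from the cells or sends nothing to them.

**Proposition 4.** *The trajectories of a hybrid network are reproduced step for step by a network in $RNS(m+3k+3)$, made of the cells, three layers of $k$ neurons and three clock neurons. The control configuration at time $t$ is the firing pattern of layer $t\bmod3$.*

**Proof.** Lower the thresholds slightly, so that every input differs from its threshold by a positive margin. The incoming weights and the threshold of a control neuron may be multiplied by any positive factor. If the neuron sends nothing to the cells, take a very small factor. Otherwise take one so large that its margin exceeds the total absolute weight it sends to the cells. We can now add the reverse of every connection between control and cells without changing any transition.

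Replace each control neuron $c$ by $c^0,c^1,c^2$, each joined to the cells as $c$ was. Superscripts are taken modulo 3. Join $c^p$ to $e^{p+1}$ with weight $w_{ec}$. Join a clock neuron $a^p$, of threshold $0$, to every neuron of layer $p+1$ with a large weight $M$, and raise the thresholds of the layers by $M$.

A clock neuron fires whenever it can, so we may start the clock with $a^t$ firing at time $t$. Suppose that at time $t$ layer $t$ holds the control configuration, layer $t+1$ is at rest, and layer $t-1$ does not fire. Only layer $t+1$ receives $M$, and it computes the next control configuration. The cells receive their correct inputs, layer $t$ stops firing, and layer $t-1$ comes to rest. This is the same situation at time $t+1$. □

For $m=0$ we get a network of $3n+3$ neurons that performs a transition at every step, rather than at every third step.

We now describe the control as a program. Let $Q$ be $\{0,1\}$ or $\{-1,0,1\}$. A *machine of size* $k\ge\log m$ has a tape $z\in Q^m$ and a work memory of $k$ bits. Its fixed data are a symmetric real $m\times m$ matrix $U$ with zero diagonal, a *table* of $k^3$ bits, and a *list* of $k$ real numbers. At each step a Boolean circuit with $k$ gates updates the work memory and may issue one instruction:

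- read or write a cell of the tape;
- read a bit of the table;
- *compare*: for a cell $i$ with $z_i=0$ and a subset sum $\theta$ of the list, ask whether $\sum_a u_{ia}\bar z_a\ge\theta$.

Answers go to the work memory. A cell holding $0$ is *blank*. The machine *computes* $F$ if, started with cleared work memory on the tape $x0^{m-n}$, it halts with the tape $F(x)0^{m-n}$.

**Proposition 5.** *Suppose that a machine of size $k$ computes the global map of $\mathscr A$ in $T(x)$ steps. Then $\mathscr A$ is simulated by a symmetric network with $m+O(k)$ neurons, sequential if $|Q|=2$ and refractory if $|Q|=3$. The delay is $q_1T(x)+q_2$, with $q_1,q_2$ polynomial in $k$. The code, $q_1$ and $q_2$ do not depend on $U$, the table or the list.*

**Proof.** The tape is made of $m$ neurons joined by $U$. The control is a clocked circuit of $O(k)$ threshold gates and one-bit registers. Such a circuit is realized by $O(k)$ neurons updated in parallel. A token travels round a ring, whose length is a multiple of 3 and large enough for the gates to settle, and the registers are loaded once per turn. Conjunctions with ring neurons allow a signal to be sent or sampled at one prescribed step of the turn.

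*The table.* Regard it as a $k\times k$ array of $k$-bit integers $T_{pq}$. For two $k$-bit registers $e,r$, let gate $q$ test whether $\sum_pT_{pq}e_p\ge\sum_{t=0}^{k-1}2^tr_t$. With $e$ a unit vector, bisection on $r$ finds any $T_{pq}$. This is the usual extraction of bits from weights (cf. [3]).

*Addressing.* Let $B$ exceed the sum of the absolute values of all entries of $U$ and of the list. Let $\delta(a,i)$ be the Hamming distance between the binary names of cells $a$ and $i$. It is linear in the bits of $i$ and their complements.

Call *external input* of a cell what it receives from the control, minus its threshold. With $O(k)$ control neurons we can send a *pulse*, which for one step gives each cell $a$ the external input $\pm3B\delta(a,i)-\theta$. Here $\theta$ is a subset sum of the list or one of a few constants.

*Three states.* Between pulses the external input is $B$, so every cell fires with period 3. Its content is its state at times divisible by 3. A pulse $3B\delta(a,i)-\theta$ with $|\theta|\le B$ affects only cell $i$.

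For $\theta=B$ the pulse holds that cell back by one step if it is at rest. According to its time modulo 3, it changes the content $0$ to $-1$, or $-1$ to $1$, or $1$ to $0$, and leaves the other contents alone. Two pulses therefore write any symbol. For a subset sum $\theta$, a pulse at a time divisible by 3 leaves a blank cell blank if the comparison holds, and changes it to $-1$ otherwise.

*Two states.* Give each cell a loop of weight $D=(3\lceil\log m\rceil+2)B$. A cell keeps its state when its external input lies in $[B-D,-B]$. Between pulses that input is $-B$. The pulse $-3B\delta(a,i)-\theta$ puts the answer to a comparison in the blank cell $i$, and for $\theta=-B$ it writes $1$. The pulse $3B\delta(a,i)-D-B$ writes $0$. Neither affects another cell.

*Reading.* One control neuron tests whether $\sum_a\bar z_a$ is at least the number held in a register. By bisection the control counts the cells of each content. To read cell $i$, it counts, blanks the cell, counts again, and writes back the symbol so revealed. After a comparison it reads the answer and blanks the cell.

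Pad all machine steps to the same number of turns. When the machine halts, the control clears its registers, lets its gates settle and restarts. A flag neuron fires at the restart and at no other time. With cleared registers, the table gates and the counting neuron output $1$. So the control configurations at the restart and just before it depend neither on $x$ nor on the fixed data. The configuration at the restart defines $\eta$, and the flag excludes an earlier return to its image.

For $|Q|=3$, apply Proposition 4. For $|Q|=2$, first make the network sequential: compute the new control values in auxiliary neurons, then update the cells, then copy the new values back. At most one cell can change in a step, so the order of the cells is immaterial. Now apply Proposition 3 with $S$ the set of cells. □

One step of a Turing machine with space $k$ is a circuit of size $O(k)$. Hence a fixed program with $o(n)$ bits of work memory, a table of $o(n^3)$ bits and a list of $o(n)$ numbers gives a machine of size $o(n)$.

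## 3. Symmetric weights as a memory

In this section we store data in $U$ so that about $N$ leading bits of any weight can be read with $N$ blank cells. The idea is to recover the weights from those subset sums which fall just above an integer.

Fix an integer $L$. Let $n$ be a large multiple of $L$, put $g=n/L$, and let $h,m$ be integers with
$$1.1g\le h\le2g,\qquad n\le m\le3n.$$
Implied constants may depend on $L$.

We choose an integer $\lambda=o(n)$, with $\lambda\ge n^{2/3}$, that has the following property. For $g\le N\le3n$, let $Y$ be the square matrix with $N+1$ independent rows $\hat y$, each $y$ uniform in $\{0,1\}^N$. Then
$$\Pr(Y\text{ is singular})\le2^{-N+\lambda/2},\qquad\Pr\big(\sigma_{\min}(Y)\le2^{-\lambda}\big)\le2^{-\lambda/2}.\tag{1}$$
To see that $\lambda$ exists, note that a linear map of norm at most $N+1$ takes $(y,1)$ to $(2y-\mathbf 1,1)$. Multiplying the resulting rows by random signs gives a uniform sign matrix. By Proposition 2(iii), (1) holds with $\lambda=\lceil\varepsilon n\rceil$ for each small $\varepsilon$ and all large $n$. We let $\varepsilon$ tend to zero slowly.

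For $w\in\mathbb R^N$ and $\tau\in\mathbb R$ put
$$\rho=2^{\lambda-N},\qquad S=\{y\in\{0,1\}^N:(w\cdot y+\tau)\bmod1<\rho\},\qquad\Gamma=\sum_{y\in S}\hat y\hat y^{\mathsf T}.$$
We call $\tau$ *good* for $w$ if $|S|\le2^{\lambda+1}$, $\Gamma$ is invertible, and the entries of $\Gamma^{-1}$ have absolute value at most $2^{2\lambda}$.

**Lemma 1.** *If $g\le N\le 3n$ and $(w,\tau)$ is uniform in $[0,1)^{N+1}$, then $\tau$ is good for $w$ with probability at least $1-2^{-\lambda/3}$.*

**Proof.** Put $d=N+1$ and $\Lambda=2^\lambda$. For linearly independent integer vectors $\hat y$, the numbers $(w,\tau)\cdot\hat y\bmod1$ are independent and uniform. In particular the events $y\in S$ are pairwise independent, and $\mathbb E|S|=\Lambda$. By Chebyshev's inequality, $\big||S|-\Lambda\big|\le\Lambda/d$ except with probability at most $d^2/\Lambda$.

View a tuple of points $y$ as the matrix with rows $\hat y$. Let $Z$ count the nonsingular $d$-tuples from $S$ with $\sigma_{\min}\le2^{-\lambda}$. For $2\le r\le d$, let $Z_r$ count the $r$-tuples from $S$ whose first $r-1$ rows are independent and whose last row lies in their span. The proportion of such tuples among all $r$-tuples is at most the probability that $Y$ is singular. So (1) gives
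$$\mathbb EZ\le2^{Nd}2^{-\lambda/2}\rho^d=\Lambda^d2^{-\lambda/2},\qquad\mathbb EZ_r\le2^{Nr}2^{-N+\lambda/2}\rho^{r-1}=\Lambda^r2^{-\lambda/2}.$$

If every $d$-tuple from $S$ has $\sigma_{\min}\le2^{-\lambda}$, then $|S|^d\le Z+\sum_rZ_r|S|^{d-r}$. When $|S|\ge(1-1/d)\Lambda$, this implies
$$Z/\Lambda^d+\sum_rZ_r/\Lambda^r\ge1/4,$$
an event of probability at most $4d\,2^{-\lambda/2}$ by Markov's inequality.

Outside these two events, $|S|\le2\Lambda$ and some $d$ distinct points of $S$ have $\sigma_{\min}>2^{-\lambda}$. All eigenvalues of $\Gamma$ then exceed $2^{-2\lambda}$, so $\tau$ is good. □

**Proposition 6.** *Let $\binom m2(h-2)$ bits be given for each level $l=1,\dots,L$. There are a matrix $U$, a table of $O(n^2)$ bits and a list of $o(n)$ numbers with the following property. Whenever the last $lh+g$ cells are blank, a fixed program finds any requested bit of level $l$ and restores the tape. It uses $O(\lambda)$ bits of work memory and $2^{lh+o(n)}$ steps.*

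**Proof.** Arrange the bits of level $l$ as integers $0\le v^l_{ia}<2^{h-2}$, one for each unordered pair of cells. Take $\alpha_1,\dots,\alpha_m$ independent and uniform in $[0,1)$, and put
$$u_{ia}=\Big(\alpha_i+\alpha_a+\sum_{l=1}^Lv^l_{ia}2^{-lh}\Big)\bmod1\qquad(i\ne a).$$
The matrix is symmetric, and the off-diagonal entries of any one row are independent and uniform.

Consider a request $(i,a,l)$ with $lh+g\le m$. Put $N=lh+5\lambda$. Let $R$ consist of $a$ and the last $N-1$ cells other than $i$ and $a$, and let $w=(u_{ic})_{c\in R}$. By Lemma 1 and Markov's inequality, with probability at least $1-2^{-\lambda/6}$ the numbers of $[0,1)$ that are not good for $w$ have measure at most $2^{-\lambda/6}$. There are at most $Lm^2$ requests, so we can fix the $\alpha_i$ to make this true for all of them.

The cells outside $R$ add to the input of $i$ an amount $\beta$, which depends on the tape and has at most $2^m$ values for each request. Choose $\lceil12m/\lambda\rceil=o(n)$ independent uniform numbers $\tau_e\in[0,1)$. For a given request and $\beta$, the probability that no $\beta+\tau_e$ is good is at most $2^{-2m}$. We can therefore fix the $\tau_e$ so that one of these sums is good in every case.

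The list consists of the $-\tau_e$, the $L$ values of $\rho$, and the powers of two up to $m$. The table holds the $\alpha_i$ to $Lh+10$ binary places.

The program saves the contents of cells $i$ and $a$ and blanks them. In one *pass*, for a given $e$, it uses the cells of $R$ as a counter running through all $y\in\{0,1\}^N$. For each $y$ it makes comparisons at $i$ with $\kappa-\tau_e$ and $\kappa-\tau_e+\rho$, for $\kappa=0,\dots,m$. These reveal the integer part $\kappa(y)$ of $w\cdot y+\beta+\tau_e$, and whether $y$ lies in the set $S$ of $(w,\beta+\tau_e)$.

With $O(\lambda)$ bits, a pass can thus check that $|S|\le2^{\lambda+1}$ and, if so, compute any one entry of $\Gamma$ or of $\gamma=\sum_{y\in S}\kappa(y)\hat y$. Using Proposition 2(ii), with a pass for each input bit it needs, the program finds a good $\beta+\tau_e$ and has access to $\Gamma^{-1}\gamma$.

Put $\omega=(w,\beta+\tau_e)$. For $y\in S$ we have $0\le\omega\cdot\hat y-\kappa(y)<\rho$. Hence each coordinate of
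$$\omega-\Gamma^{-1}\gamma=\Gamma^{-1}\sum_{y\in S}\big(\omega\cdot\hat y-\kappa(y)\big)\hat y$$
has absolute value at most $(N+1)2^{2\lambda}2^{\lambda+1}\rho=o(2^{-lh})$.

So the program obtains $2^{lh}(u_{ia}-\alpha_i-\alpha_a)$ with error less than $1/6$. Modulo $2^h$, this number is $v^l_{ia}$ plus a term in $[0,1/3]$, and rounding gives the requested bit. Finally the two saved cells are restored. There are $2^{O(\lambda)}$ passes, each of $2^{N}n^{O(1)}$ steps. □

## 4. Short descriptions of neurons

Reading the deepest level of this memory may take almost the whole tape, which must also hold $x$. We shall describe each neuron so that the deep levels are needed only for rare $x$. Such an $x$ can be compressed while the memory is read.

The ingredients are bases of maximum volume, as in barycentric spanners [1], and random samples that leave few points undecided, as in [6, 12]. Compressing an exceptional tape to gain space is a technique from catalytic computation; see [8].

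Write each neuron as $f(x)=\mathbb 1(w\cdot\hat x)$, with $w$ as in Proposition 2(i). A *frame* for $f$ consists of points $y_0,\dots,y_n\in\{0,1\}^n$ with independent $\hat y_r$, together with integers $\nu_r$. The integer $\nu_r$ is obtained from $w\cdot\hat y_r$ by replacing all but its $\lambda+1$ leading binary digits with zeros. It takes $O(\lambda)$ bits to specify, and
$$|\nu_r|\le|w\cdot\hat y_r|,\qquad|w\cdot\hat y_r-\nu_r|\le2^{-\lambda}|\nu_r|.$$
Given $x$, write $\hat x=\sum_rc_r\hat y_r$. The frame *decides* $x$ if
$$\Big|\sum_rc_r\nu_r\Big|>2^{-\lambda}\sum_r|c_r\nu_r|.$$
In that case $w\cdot\hat x$ has the sign of $\sum_rc_r\nu_r$. By Proposition 2(ii), the test and the sign are computable in polylogarithmic space from $x$ and the frame.

The *volume* of the frame is $|\det(\hat y_0,\dots,\hat y_n)|/\prod_r|w\cdot\hat y_r|$. Its logarithm has absolute value $O(n^2\log n)$. The set $E$ consisting of $0$ and the unit vectors always gives a frame.

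**Lemma 2.** *If a frame does not decide $x$, then replacing a suitable point by $x$ gives a frame whose volume is at least $2^{\lambda/2}$ times as large.*

**Proof.** We have
$$0<|w\cdot\hat x|\le2^{1-\lambda}\sum_r|c_r\nu_r|\le2^{1-\lambda}(n+1)\max_r|c_r\,w\cdot\hat y_r|.$$
Replace the point $y_r$ that attains the maximum. The volume is multiplied by $|c_r\,w\cdot\hat y_r|/|w\cdot\hat x|\ge2^{\lambda-1}/(n+1)$. □

A first consequence is that the table alone can supply almost all the new states.

**Proposition 7.** *Any $n$ threshold functions of $n$ variables have frames, one for each function, such that every $x$ is decided by all but at most $\lambda$ of them. The frames can be looked up in a table of $o(n^3)$ bits.*

**Proof.** Start with the frames on $E$. While some $x$ is undecided by more than $\lambda$ frames, record $x$ in the table and apply Lemma 2 to each of those frames.

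One frame can be changed only $O(n^2\log n/\lambda)$ times. So $O(n^3\log n/\lambda^2)$ points are recorded, which takes $O(n^{8/3}\log n)$ bits. The pointers to these points and the numbers $\nu_r$ take $O(n^2\lambda)$ bits. □

For the remaining neurons we change coordinates. Write $\xi=(\xi_1,\dots,\xi_L)$, with *segments* $\xi_l\in\{0,1\}^g$. An *$l$-fibre* is a set obtained by fixing $\xi_{l+1},\dots,\xi_L$. Let $P_l$ be the $l$-fibre on which these segments are zero.

**Lemma 3.** *There is a bijection $\Psi$ of $\{0,1\}^n$ of the form*
$$\Psi(\xi)_l=\xi_l\oplus H_l(\xi_1,\dots,\xi_{l-1}),$$
*with the $H_l$ computable in polylogarithmic space from a table of $o(n^3)$ bits, such that the following holds. Let $X$ be the set of points decided by no member of some family of at most $L$ frames. If $\Psi^{-1}(X)$ misses $P_l$, then it has fewer than $2^\lambda$ points in every $l$-fibre.*

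**Proof.** Put $t=2\lceil n^{3/2}\rceil$. For each $l$ take an independent random polynomial of degree less than $t$ over $GF(2^n)$. Let $H_l$ be the first $g$ bits of its value at $(\xi_1,\dots,\xi_{l-1},0,\dots,0)$. The coefficients and the polynomial defining the field take $O(n^{5/2})$ bits. Field multiplication is linear over $GF(2)$ in each argument, so evaluation reduces to the matrix products of Proposition 2(ii).

Fix $X$, $l$ and an $l$-fibre, and condition on $H_1,\dots,H_l$. As $\xi$ runs through the fibre, the first $l$ segments of $\Psi(\xi)$ take each value once. The remaining parts of the $\Psi(\xi)$ are uniform and $t$-wise independent. So the number $Z$ of points of $\Psi^{-1}(X)$ in the fibre is a sum of $t$-wise independent indicators. Its mean $\bar Z=|X|2^{lg-n}$ is the same for all $l$-fibres.

With $A=\max(\bar Z,2^{\lambda-1})$, Proposition 2(iv) gives
$$\Pr(|Z-\bar Z|\ge A)\le8(2t/A)^{t/2}\le2^{-\lambda t/3}.$$
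A frame is specified by $O(n^2)$ bits, so there are $2^{O(n^2)}$ choices of $X$, $l$ and the fibre. Since $\lambda t\ge n^{13/6}$, some $\Psi$ satisfies $|Z-\bar Z|<A$ for all of them. If $Z=0$ on $P_l$, then $\bar Z<A$, so $A=2^{\lambda-1}$. Hence $Z<2^\lambda$ on every $l$-fibre. □

**Proposition 8.** *Suppose that*
$$m\ge Lh+12g,\qquad\binom m2(h-2)\ge n(n+1)g.\tag{2}$$
*For any threshold functions $f_1,\dots,f_n$ there is a machine of size $o(n)$ which, given $i$ and the tape $x0^{m-n}$, finds $f_i(x)$ and restores the tape within $2^{(L+9)h+o(n)}$ steps. Its circuit does not depend on the functions.*

**Proof.** The machine first replaces $x$ by $\Psi^{-1}(x)$, in place and segment by segment, and undoes this at the end. We identify a point with its coordinates $\xi$. The bits of $\Psi(\xi)$ are computed when needed.

*The description.* Fix $f=f_i$, and let $X_0$ be the set of all points. For $l=1,\dots,L$, let $\Phi_l$ have maximum volume among the frames for $f$ with points in $E\cup(X_{l-1}\cap P_l)$. Let $X_l$ be the set of points of $X_{l-1}$ that $\Phi_l$ does not decide.

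By Lemma 2, $X_l$ misses $P_l$. In particular $X_L$ is empty. By Lemma 3, $X_l$ has fewer than $2^\lambda$ points in each $l$-fibre, and this is trivially true for $l=0$. The *$l$-rank* of $\xi\in X_l$ is the number of points of $X_l$ that precede it in its $l$-fibre, where $(\xi_1,\dots,\xi_l)$ is read as a binary number.

A point of $\Phi_l$ outside $E$ is determined by its segment $\xi_l$ and its $(l-1)$-rank. We store the segment at level $l$ of the memory of Proposition 6. For all $n$ functions together this takes at most $n(n+1)g$ bits per level, which (2) allows. The ranks, the numbers $\nu_r$ and the names of the points taken from $E$ go into the table, and take $O(n^2\lambda)$ bits.

*The program.* There are four mutually recursive procedures. The first three act on a current point $\xi$ held on the tape. Cells in use are always shifted to the left end, and released cells are blanked.

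- $\mathrm{Test}(j)$, for $\xi\in X_{j-1}$, finds whether $\Phi_j$ decides $\xi$ and, if so, the value of $f$. It runs the algorithm of Proposition 2(ii). Whenever it needs a bit of a point of $\Phi_j$, it executes $\mathrm{Pack}(j-1)$, $\mathrm{Get}(j)$ and $\mathrm{Unpack}(j-1)$.
- $\mathrm{Pack}(j)$, for $\xi\in X_j$, counts $(\xi_1,\dots,\xi_j)$ down to zero and records how many further points of $X_j$ it meets. It checks membership by $\mathrm{Test}(1),\dots,\mathrm{Test}(j)$, stopping at the first frame that decides. It leaves the $j$-rank in the work memory and releases these $j$ segments.
- $\mathrm{Unpack}(j)$ counts up from zero, with the same checks, until it reaches the point of $X_j$ with the given rank. For $j=0$, Pack and Unpack do nothing.
- $\mathrm{Get}(l)$ returns a requested bit of a point of $\Phi_l$. Points of $E$ are looked up. Otherwise it reserves $lg$ cells for a new current point of $P_l$, reads $\xi_l$ from the memory, and recovers the point by $\mathrm{Unpack}(l-1)$. It then extracts the bit and releases the cells.

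We add one rule to save tape. Suppose that the current point was created by $\mathrm{Get}(l)$, and that $\mathrm{Get}(j)$ is about to be called with $l-j\le9$. Then $\xi_l$ is released too, and is read again from the memory as soon as the call returns. This is correct because the scans made on that point never change $\xi_l$.

Along a chain of nested calls, the index decreases at least once in every three calls. So the recursion has depth $O(L)$ and uses $O(\lambda)$ bits of work memory. Provided the tape suffices, the procedures are correct by induction on the index. As $X_L$ is empty, running $\mathrm{Test}(1),\mathrm{Test}(2),\dots$ on the input yields $f(x)$.

*The tape.* We show by induction that $lh+11g$ free cells suffice for $\mathrm{Get}(l)$. They clearly suffice for the new point and for the first reading of $\xi_l$.

When a test on this point calls $\mathrm{Get}(j)$, we have $j<l$, and $\xi_1,\dots,\xi_{j-1}$ have been released. If $l-j\ge10$, the point occupies $(l-j+1)g\le(l-j)h$ cells. If $l-j\le9$, it occupies $(l-j)g\le(l-j)h$ cells, by the added rule. In both cases $jh+11g$ cells remain free. While $\xi_l$ is being read again, the point occupies at most $10g$ cells. This leaves the $lh+g$ cells required by Proposition 6.

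When a test on the input calls $\mathrm{Get}(j)$, the input occupies $(L-j+1)g\le(L-j)h+g$ cells. By (2), at least $jh+11g$ cells are free.

*The time.* Let $C_j$ be the maximum duration of $\mathrm{Test}(j)$, including the readings caused by the added rule. Apart from its nested tests, it performs $2^{o(n)}$ memory readings at levels at most $j+9$, and $2^{o(n)}$ scans of $(j-1)$-fibres.

For $p<j$, a $(j-1)$-fibre is a union of $2^{(j-p)g}$ fibres of level $p-1$. A scan therefore calls $\mathrm{Test}(p)$ at most $2^{(j-p)g+\lambda}$ times. Thus
$$C_j\le2^{o(n)}\Big(2^{(j+9)h}+\sum_{p<j}2^{(j-p)g}C_p\Big).$$
Since $g\le h$ and $L$ is fixed, induction gives $C_j\le2^{(j+9)h+o(n)}$. □

## 5. Small symmetric universal networks

We can now prove the principal result.

**Theorem 1.** *Let $\varepsilon>0$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $\mathscr Y$ be a partition whose largest block has size $s$. Then $N(\mathscr Y,n)$ is simulated, with delay $2^{O(n)}$ that may depend on the configuration,*

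(i) *by $RNS(m')$ for some $m'\le\max\{2^{1/3}n,\ (n+s)/\log3\}+\varepsilon n$;*

(ii) *by $NS(\mu,m')$ for some $m'\le\max\{2^{1/3}n,\ n+s\}+\varepsilon n$.*

**Proof.** Fix $L>\max(12,13/\varepsilon)$. By adding fewer than $L$ neurons that stay at $0$, each in its own block, we may assume that $L$ divides $n$. Take $|Q|=3$ for (i) and $|Q|=2$ for (ii), and put
$$h=\lceil2^{1/3}g\rceil,\qquad m=\max\Big\{Lh+12g,\ \Big\lceil\frac{n+s}{\log|Q|}\Big\rceil+g\Big\}.$$
Condition (2) holds for large $n$, because $\tfrac12(2^{1/3}+12/L)^2\,2^{1/3}>1$.

To the table of Proposition 8 add the partition and the frames of Proposition 7. The machine treats the blocks of $\mathscr Y$ in order. With the current configuration $x$ on the tape, it updates a block $I$ in two phases.

In the first phase it goes through the $i\in I$ whose frame from Proposition 7 does not decide $x$, and computes $f_i(x)$ by Proposition 8. It keeps these bits, at most $\lambda$ of them, in order in its work memory. The tape is unchanged.

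In the second phase it rewrites $x$ in base $|Q|$, from left to right, in pieces of $\lceil\sqrt n\rceil$ bits. It then finds each $f_i(x)$, $i\in I$, from its frame or from the saved bits, and appends the results in the same format. At most $(n+s)/\log|Q|+O(\sqrt n)\le m$ cells are used. Finally it copies the results over the old values, erases the appended part, and expands the pieces from right to left. This phase takes $2^{o(n)}$ steps.

The machine has size $o(n)$ and computes $F$ in $2^{O(n)}$ steps. Its circuit is the same for all networks of the class. Proposition 5 gives a simulation with $m+o(n)$ neurons and a common code. □

**Corollary 1.** *When the delay is unrestricted, the least number of neurons needed to simulate $N(\mathscr Y,n)$ is*

(i) *$(2^{1/3}+o(1))n$ for symmetric refractory networks, if all blocks have size at most $0.99n$;*

(ii) *$(2^{1/3}+o(1))n$ for symmetric sequential networks, if all blocks have size at most $n/4$;*

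(iii) *between $1.2599n$ and $1.2619n$ for symmetric refractory networks, for large $n$ and every partition, including $\pi$.*

**Proof.** Combine Theorem 1 with Proposition 1. Both $1.99/\log3$ and $5/4$ are smaller than $2^{1/3}$, and $2/\log3<1.2619$. □

We turn to uniform delay, the setting of Theorem 1 of [10].

**Theorem 2.** *For large $n$, the class $N(\pi,n)$ is simulated by $RNS(m')$ with a uniform delay $q$ in each of the following cases:*

(i) *$m'=3n/2+O(\log n)$ and $q=n^{O(1)}$;*

(ii) *some $m'\le1.34n$ and $q=2^{O(n)}$.*

**Proof.** (i) We may assume that $n=2r+1$ and that no input equals its threshold. Take $n$ cells arranged in a circle, $r+1$ further cells, and two cells $p,p'$.

The *star* of a cell $i$ of the circle consists of the $r$ cells following it, and then the $r+1$ further cells. Join $i$ to the $j$th cell of its star with weight $w_{ij}$. No two cells lie in each other's stars, so this defines symmetric weights. Put also $u_{ip}=-b_i$ and $u_{ip'}=b_i-\sum_jw_{ij}$.

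If the firing cells are $p$ and the pattern $x$ on the star of $i$, a comparison at $i$ with $\theta=0$ returns $f_i(x)$. If they are $p'$ and the complement of $x$, it returns $1-f_i(x)$. The machine starts by complementing $x$ if it has more than $r$ ones. From then on, at most $r+1$ cells need to hold $1$.

The first $n$ cells not holding $1$ can store an $n$-bit word, written with $0$ and $-1$. When a $1$ is added or removed, the machine shifts this word accordingly, using $O(\log n)$ work memory. So the tape carries the firing pattern and the word independently.

The machine places the pattern on one star, and moves it to the others by rotating the circle. For each $i$ it saves and blanks cell $i$, compares, restores the cell, and records $f_i(x)$ in the word. At the end it removes all ones and rewrites the word as $F(x)$, followed by blanks. This takes polynomially many steps, and a counter pads their number to a fixed value. The machine has size $O(\log n)$, and Proposition 5 applies.

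(ii) Use the machine from the proof of Theorem 1, now with $L=10^4$, $h=\lceil1.12g\rceil$ and $m=\lfloor1.339n\rfloor$. Condition (2) holds because $1.339^2\cdot1.12>2$. The second phase fits because $2/\log3<1.339$.

Let $T(x)$ be the duration of the first phase, and put $e=\lceil1.122n\rceil$. By Proposition 8, $T(x)<2^e$ for large $n$. Since $2.122/\log3<1.339$, the tape can hold both $x$ and an $e$-bit counter in the format of the second phase.

The first phase restores the tape, so it can be repeated, each run taking exactly $T(x)$ steps. The circuit can operate counters of $o(n)$ bits alongside the program at no cost in steps. One run therefore gives $T(x)$ modulo any chosen prime below $n^2$. By the Chinese remainder theorem and Proposition 2(ii), any bit of $T(x)$ can be found with $2^{o(n)}$ runs.

Choose $D=2^{o(n)}$, independent of $x$ and of the network, larger than the number of runs needed to find all $e$ bits and than the time needed to increment the tape counter. For each $j<e$ the machine finds bit $j$ of $T(x)$. If it is zero, the machine rewrites $x$ in base 3, counts through $2^j$ values on the tape at exactly $D$ steps per value, and restores the tape. It then repeats the first phase until exactly $D$ runs have been made, and performs the second phase.

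The runs and the counting together take
$$DT(x)+D\big(2^e-1-T(x)\big)=D(2^e-1)$$
steps. The other steps number $2^{o(n)}$, so they can be counted in the work memory and padded to a fixed total. The running time is now independent of $x$. Proposition 5 gives a uniform delay with $m+o(n)\le1.34n$ neurons. □

## 6. Conclusions

When time is unrestricted and the code is common to all networks, symmetry multiplies the number of neurons of a sequential network by $2^{1/3}$, asymptotically and in the worst case. This is the factor forced by counting. For refractory simulations of parallel networks we have located the factor between $2^{1/3}$ and $2/\log3$, which differ by less than $0.2\%$. We have not closed this gap. It arises because our machine holds $x$ and $F(x)$ on the tape at the same time.

The savings of Theorems 1 and 2 are asymptotic, use weights of high precision, and are paid for in time. With uniform delay, the best constant for refractory simulations of the parallel update lies between $2^{1/3}$ and $1.34$, and with polynomial delay it is at most $3/2$. Its exact value in these two cases, and for bounded delay, remains open.
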